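# On the Polynomial Degree in the Two-Stage Approach: Sharp Thresholds for Efficient Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the degree that the polynomial second stage of the Two-Stage (TS) estimator needs in order to use a fixed set of sample quantiles efficiently. For shape families such as the Pareto, Weibull and lognormal, the answer is arithmetic. Suppose that the log-quantiles span a space of dimension $r\ge2$ over the rationals and satisfy a mild Diophantine condition. For records of length $N$, we establish a sharp threshold at an explicit multiple of $(\log N/\log\log N)^{1/r}$. Below it, the risk of every polynomial is too large by a power of $N$; above it, TS is efficient. Estimating the reciprocal of the parameter multiplies the required degree by a factor of exact order $\log\log N$. For Pareto data and $n$ equally spaced quantile levels, $r$ is the number of primes up to $n+1$.

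*Key words:* Parameter estimation, Simulation-driven estimators, Large sample theory, Polynomial approximation.

## 1 Introduction

A simulator allows an estimator to be designed before any measurement is taken: one draws parameters, simulates a record for each, and learns to predict the former from the latter. The *Two-Stage (TS) estimator* of Garatti and Bittanti [5] does this by compressing each record and regressing the parameter on the result. Lakshminarayanan and Rojas [9] proposed sample quantiles as the compression for independent data. Regressions on powers of order statistics are also used in approximate Bayesian computation [2].

In [10], Lakshminarayanan and Rojas study the consistency and asymptotic normality of TS with a polynomial second stage. They assume that the parameter is *exactly* a polynomial in the population quantiles, and remark that otherwise the approximation bias must be dominated by the sampling error. Exact representability fails at every degree for the shape parameters of the usual lifetime distributions. This raises the question of how large the degree has to be.

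Results for other learned estimators give sufficient model sizes. For instance, Li and Yang [11] show that networks of polylogarithmic size suffice under analyticity conditions. For polynomials, classical approximation of the optimal rule on a fixed neighborhood of the population quantiles gives a degree of order $\log N$ [16, Ch. 8]. We are not aware of a smaller upper bound, or of any lower bound, for the degree in TS.

We answer the question for observations $y_i=\exp(\theta x_i)$, where the law of $x_i$ is known. Our main contributions are:

- We find a sharp threshold for the degree, including its leading constant, and the exact exponent of the risk below it. Its order is $(\log N/\log\log N)^{1/r}$, where $r\ge 2$ is the rational rank of the log-quantiles.
- We prove that an extra factor of order $\log\log N$ suffices for every analytic function of $\theta$. This factor is necessary for the conventional shape parameter $1/\theta$.
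- We show that least-squares training attains the efficient normal limit as soon as the number of simulations per coefficient diverges.

The closest mathematical results are due to Coman and Poletsky [1] and Kadyrov and Lawrence [7]. They determine how large a polynomial can be on a polydisk when it is bounded on an exponential curve. Our Lemma 3 is a version of their estimate for products of frequency gaps, and our exponent $B_k$ below agrees with theirs to leading order when the frequencies are rationally independent. Sample quantiles, however, lie in a tube of width $N^{-1/2}$ around such a curve. The new steps are to prescribe the derivatives across the curve at negligible cost in degree (Lemma 4), and to turn the width of the tube into a lower bound (Lemma 5).

Section 2 sets up the problem, and Section 3 contains the analysis. Section 4 evaluates the thresholds for Pareto data, and Section 5 concludes. The technical proofs are in Appendix A.

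**Notation:** For vectors, $|\cdot|$ is the maximum norm, $b\cdot u=\sum_j b_ju_j$, and $e_j$ is a unit vector. Exponentials and logarithms act componentwise. The space $\mathcal P_k$ consists of the real polynomials in $n$ variables of total degree at most $k$. We write $f_1\equiv f_2 \pmod{t^M}$ if $f_1-f_2$ vanishes to order at least $M$ at $t=0$. Constants $C$ may change between occurrences and never depend on $N$ or $k$. Throughout, $k\ge1$ and $N$ is sufficiently large.

### 1.1 Motivation

The degree fixes the number of coefficients that must be learned offline and evaluated online. Its choice also affects accuracy. In the Weibull experiment of [9], quadratic features gave shape estimates whose mean squared error was more than ten times the Cramér–Rao bound, and the design of better features was left open. A lower bound on the degree identifies when additional training cannot remove such a gap.

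## 2 Overview of the TS Estimator

### 2.1 Problem setup

Given $\theta\in\Theta$, the simulator produces
$$y_i=\exp(\theta x_i),\qquad i=1,\dots,N, \tag{1}$$
where the $x_i$ are i.i.d. with known distribution function $G$. Exponential, logistic, normal and Gumbel-type laws for $x_i$ give the Pareto, log-logistic, lognormal, Weibull and Fréchet families. The parameter has a prior density $\pi$ and is independent of the $x_i$. We wish to estimate $\phi(\theta)$, the main cases being $\phi(\theta)=\theta$ and $\phi(\theta)=1/\theta$.

Fix levels $0<\gamma_1<\dots<\gamma_n<1$, and put $X_j=x_{(\lfloor\gamma_jN\rfloor)}$ and $a_j=G^{-1}(\gamma_j)$. The first stage returns the sample quantiles
$$z=h_N(y_1,\dots,y_N)=\exp(\theta X).$$
The risk of a second stage $g$, and the best risk at degree $k$, are
$$R_N(g)=\mathbb E\,[g(z)-\phi(\theta)]^2,\qquad R_{N,k}=\inf_{g\in\mathcal P_k}R_N(g).$$

### 2.2 TS estimator and its efficiency

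From $m$ independent simulated pairs $(\theta_i,z^{(i)})$, the training phase computes
$$\hat g=\arg\min_{g\in\mathcal P_k}\sum_{i=1}^m\big[g(z^{(i)})-\phi(\theta_i)\big]^2. \tag{2}$$
The implementation phase evaluates $\hat g$ at the quantiles of the observed record. Simulated and observed records have the same length $N$, as in the experiments of [10].

Define
$$\Sigma_{ij}=\frac{\min(\gamma_i,\gamma_j)-\gamma_i\gamma_j}{G'(a_i)G'(a_j)},\qquad \sigma^2=\frac1{a\cdot\Sigma^{-1}a},\qquad w=\sigma^2\Sigma^{-1}a,$$
$$V=\sigma^2\int_\Theta\theta^2\phi'(\theta)^2\pi(\theta)\,d\theta .$$
Then $w\cdot a=1$, and $w\cdot\log z$ is the classical optimal linear combination of log-quantiles [13]. Lemma 1 shows that no function of $z$ has asymptotic risk below $V/N$.

**Definition 1 (Efficient degrees).** A sequence $k_N$ is *efficient* if $NR_{N,k_N}\to V$. It is *rate-optimal* if $NR_{N,k_N}$ is bounded.

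**Remark 1.** The matrix $\Sigma$ is the limiting covariance of sample quantiles [12]. Its off-diagonal entries, which are omitted in [10], are nonzero and affect $w$.

## 3 Asymptotic Analysis of the Degree

### 3.1 Main Assumptions

The following assumptions are in force throughout.

**Assumption 1.** The law $G$ has a density that is continuous and positive near each $a_j$. Moreover, $a\ne0$ and $\mathbb Ee^{s|x_1|}<\infty$ for some $s>0$.

**Assumption 2.** The set $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$ is a nondegenerate interval on which $\pi$ is continuous and positive. The function $\phi$ is nonconstant and real-analytic near $\Theta$.

**Assumption 3.** There is a $C$ such that $|q\cdot a|\ge e^{-C|q|}$ for every $q\in\mathbb Z^n$ with $q\cdot a\ne0$.

We comment on their scope.

1. Assumption 1 holds for all the families listed after (1) when $n\ge2$.
2. Assumption 3 allows exact integer relations among the $a_j$. It holds whenever the $e^{a_j}$ are rational. Indeed, $q\cdot a=\log(P/Q)$ for positive integers $P,Q\le e^{C|q|}$, and $|\log(P/Q)|\ge1/\max(P,Q)$ if $P\neq Q$. This covers the Pareto and log-logistic families at all rational levels.
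3. By the Borel–Cantelli lemma, Assumption 3 holds for almost every $a$. It therefore holds for almost every choice of levels in each listed family.

The group $\Gamma=\mathbb Za_1+\dots+\mathbb Za_n$ is isomorphic to $\mathbb Z^r$, where $r$ is the dimension of the rational span of the $a_j$. Let $v$ be the volume of the convex hull of the images of $0,a_1,\dots,a_n$ under such an isomorphism. For almost every $a$, we have $r=n$ and $v=1/n!$.

On the curve of population quantiles $\exp(\theta a)$, the monomial $z^\alpha$ equals $e^{\theta\,\alpha\cdot a}$. The available frequencies are thus
$$\Lambda_k=\{\alpha\cdot a:\ \alpha\in\mathbb Z_{\ge0}^n,\ \alpha_1+\dots+\alpha_n\le k\}.$$
Khovanskii [8] proved that if a finite set contains $0$ and generates $\mathbb Z^r$, then its $k$-fold sumset has cardinality asymptotic to $k^r$ times the volume of its convex hull. Hence
$$D_k:=\#\Lambda_k\sim vk^r.$$
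Put $B_k=(r-1)D_k\log k$. For $r\ge2$, define the *critical degree*
$$\kappa_N=\left(\frac{r}{2(r-1)v}\cdot\frac{\log N}{\log\log N}\right)^{1/r}. \tag{3}$$
Direct substitution shows that, if $k/\kappa_N\to c\in(0,\infty)$, then
$$e^{-B_k}=N^{-c^r/2+o(1)},\qquad e^{k^r}=N^{o(1)}. \tag{4}$$

### 3.2 Reduction to Approximation on a Tube

We first collect the classical properties of the first stage.

**Lemma 1.**

(a) *The density of $\sqrt N(X-a)$ converges locally uniformly to that of $\mathcal N(0,\Sigma)$.*

(b) *For all $s>0$, $\ \mathbb P(|X-a|>s)\le C\exp(-N\min(s,s^2)/C)$.*

(c) *$\liminf_N N\inf_gR_N(g)\ge V$, where the infimum is over all measurable $g$.*

**Proof.** See Appendix A.1. ∎

In particular, $Z_N:=\theta\phi'(\theta)\sqrt N\,w\cdot(X-a)$ has bounded moments of each order, and $\mathbb EZ_N^2\to V$.

We identify $g\in\mathcal P_k$ with the exponential sum $F(u)=g(e^u)=\sum_\alpha c_\alpha e^{\alpha\cdot u}$. Let $\mathcal E_k$ be the space of these sums, with norm $\|F\|=\sum_\alpha|c_\alpha|$. This norm is submultiplicative, and $\|\partial_jF\|\le k\|F\|$. The relevant tube is
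$$\mathcal T_N=\{\theta x:\ \theta\in\Theta,\ |x-a|\le N^{-1/2}\log^2N\}.$$

**Lemma 2.**

(a) *For every $g\in\mathcal P_k$, the corresponding $F$ satisfies*
$$\int_\Theta\ \sup_{|x-a|\le N^{-1/2}}|F(\theta x)-\phi(\theta)|^2\,d\theta\le C(k+1)^{2n}R_N(g).$$

(b) *Let $F_N\in\mathcal E_{k_N}$, with $k_N+\log^+\|F_N\|=O(\log^2N)$, and put $\Delta_N=\sup_{u\in\mathcal T_N}|F_N(u)-\phi(w\cdot u)|$. Then*
$$\big\|F_N(\theta X)-\phi(\theta)-N^{-1/2}Z_N\big\|_{L^4}\le\Delta_N+o(N^{-1/2}).$$
*In particular, $k_N$ is efficient if $\Delta_N=o(N^{-1/2})$.*

**Proof.** See Appendix A.2. ∎

### 3.3 The Sharp Threshold

We begin with approximation along the line $u=ta$.

**Lemma 3.** *For every $\lambda\in\Lambda_k$,*
$$\prod_{\mu\in\Lambda_k\setminus\{\lambda\}}|\lambda-\mu|\ge k^{D_k-1}e^{-Ck^r}.$$
*For $0\le i<D_k$, there is a $T_{k,i}\in\mathcal E_k$ such that*
$$T_{k,i}(ta)\equiv t^i/i!\pmod{t^{D_k}},\qquad\|T_{k,i}\|\le k^{-i}e^{Ck^r}.$$

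**Proof.** See Appendix A.3. ∎

The sum $T_{k,1}$ recovers $\theta$ accurately from noiseless quantiles, but nothing prevents it from amplifying the noise. Efficiency calls for a gradient close to $w$ along the whole segment $\Theta a$. The next lemma achieves this with an arbitrarily small relative increase in degree.

**Lemma 4.** *Let $r\ge2$, and fix $b\in\mathbb R^n$, $c>0$, $\rho>0$ and $0<\delta\le1/2$. There is an $L_b\in\mathcal E_K$, with $K\le(1+\delta)c\kappa_N+1$ and $\|L_b\|\le N^{o(1)}$, such that*
$$|L_b(u)-b\cdot u|\le N^{o(1)}\Big(N^{-c^r/2}+N^{-(c\delta)^r/2}|\zeta|+|\zeta|^2\Big) \tag{5}$$
*uniformly for $u=ta+\zeta$ with $t\in\mathbb C$, $\zeta\in\mathbb C^n$, $|t|\le\rho$ and $|\zeta|\le1$.*

**Proof.** See Appendix A.4. ∎

**Theorem 1 (Sharp threshold).** *Let $\phi(\theta)=\theta$. Suppose that $r\ge2$ and $k_N/\kappa_N\to c\in(0,\infty)$.*

(i) *If $c\le1$, then $R_{N,k_N}=N^{-c^r+o(1)}$.*

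(ii) *If $c>1$, then $NR_{N,k_N}\to V$.*

*If instead $r=1$, a degree of order $\log N$ is necessary for rate-optimality and sufficient for efficiency.*

**Proof.** See Appendix A.5. ∎

Thus, for $r\geq2$ and any fixed $V'>V$, the least degree with risk at most $V'/N$ is $(1+o(1))\kappa_N$. To first order, efficiency costs no more than the parametric rate. The threshold depends neither on the prior nor on the interval $\Theta$. The lower bounds apply to every polynomial, so they hold for any amount of training and any regularization.

### 3.4 The Cost of Changing the Parametrization

For other targets, lower bounds must exploit the noise. The approximants in Lemma 4 cut out an *algebraic* curve of degree $O(\kappa_N^{r-1})$ inside the tube. On that curve, Bézout's theorem limits how often a second stage can take any value. A bound on valency then gives a bound on growth, a principle developed in [15].

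**Lemma 5.** *Let $r\ge2$ and $\rho>\theta_+$. For every $g\in\mathcal P_k$ with $(k+1)^{2n}R_N(g)\le1$, there is a function $f$, holomorphic near $\{|t|\le\rho\}$, such that*
$$\|f-\phi\|_{L^2(\Theta)}^2\le C(k+1)^{2n}R_N(g),\qquad\sup_{|t|\le\rho}|f(t)|\le\exp(Ck\kappa_N^{r-1}).$$

**Proof.** See Appendix A.6. ∎

**Theorem 2 (Analytic targets).** *Let $r\ge2$.*

(i) *There is a constant $C_\phi$ such that every sequence $k_N\ge C_\phi\,\kappa_N\log\log N$ is efficient.*

(ii) *Suppose that $\phi$ extends meromorphically to $\mathbb C$ with at least one pole. Then, for all $k$,*
$$R_{N,k}\ge\exp(-Ck\kappa_N^{r-1}).$$
*Hence every rate-optimal sequence satisfies $k_N\ge C^{-1}\kappa_N\log\log N$.*

(iii) *If some sequence $k_N=o(\kappa_N\log\log N)$ is rate-optimal, then $\phi$ extends to an entire function.*

**Proof.** See Appendix A.7. ∎

For the shape parameter $1/\theta$, the required degree therefore has exact order
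$$(\log N)^{1/r}(\log\log N)^{1-1/r}.$$
It is asymptotically cheaper to train for $\theta$ and invert the estimate afterwards.

### 3.5 Asymptotic Normality of the TS Estimator

The polynomials constructed in the proofs depend on $a$ and $w$. Least squares matches their performance without knowing either.

**Theorem 3 (Asymptotic normality).** *Let $k_N$ be as in Theorem 1(ii) or Theorem 2(i). Put $p=\binom{n+k_N}{n}$, and suppose that $m/p\to\infty$. Draw $\theta_0$ from $\pi$ and generate its quantiles $z^{(0)}$, independently of the training data. Then the estimator (2) satisfies*
$$\Big(\theta_0,\ \sqrt N\,[\hat g(z^{(0)})-\phi(\theta_0)]\Big)\xrightarrow{d}\big(\theta_0,\ \sigma\theta_0\phi'(\theta_0)Z\big),$$
*where $Z\sim\mathcal N(0,1)$ is independent of $\theta_0$.*

**Proof.** See Appendix A.8. ∎

**Remark 2.** Theorem 3 needs neither exact representability nor an invertible limiting feature matrix, which are Assumptions 4 and 5 of [10]. Its limit is taken with $\theta_0$ drawn from the prior, whereas [10] considers each fixed $\theta_0$.

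## 4 Illustration of the Asymptotic Results

We now evaluate the thresholds for the levels $\gamma_j=j/(n+1)$ of [10] and the Pareto family $\mathbb P(y_i>s\mid\theta)=s^{-1/\theta}$, $s\ge1$.

**Corollary 1.** *In this model, Assumptions 1 and 3 hold and $r$ is the number of primes not exceeding $n+1$. The constant $v$ is the volume of the convex hull of the prime-exponent vectors of $1,\dots,n+1$.*

**Proof.** Here $a_j=\log(n+1)-\log(n+1-j)$, so the assumptions hold by Section 3.1. The set $\{0,a_1,\dots,a_n\}$ equals $\{\log(n+1)-\log i:1\le i\le n+1\}$. It generates the same group as the logarithms of the primes up to $n+1$, which are independent by unique factorization. Reflection and translation preserve volume. ∎

Writing $\ell=\log N/\log\log N$, the thresholds for estimating $\theta$ are as follows.

| $n$ | $r$ | $v$ | Threshold degree |
|---|---|---|---|
| 1 | 1 | 1 | of order $\log N$ |
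| 2 | 2 | 1/2 | $(2\ell)^{1/2}$ |
| 3 | 2 | 1 | $\ell^{1/2}$ |
| 4 | 3 | 1/3 | $(9\ell/4)^{1/3}$ |
| 5 | 3 | 1/2 | $(3\ell/2)^{1/3}$ |
| 6 | 4 | 1/8 | $(16\ell/3)^{1/4}$ |

For example, when $n=5$ the hull is a pyramid of height one over the trapezoid with vertices $(0,0),(2,0),(1,1),(0,1)$. Passing from $n-1$ to $n$ quantiles improves the exponent exactly when $n+1$ is prime. The error terms in (4) decay very slowly, so the table describes growth rates and is not a tuning rule for moderate $N$.

## 5 Conclusions

We have determined the polynomial degree that TS requires for the shape families (1). It is governed by the rational relations among the log-quantiles, and it can be far smaller than the classical order $\log N$. The threshold is sharp for $\theta$, and the exact order is known for every meromorphic target with a pole. Vector parameters, general analytic quantile curves and the width of the transition window remain open.

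## A Appendix: Proofs of Technical Results

### A.1 Proof of Lemma 1

(a) The variables $G(X_j)$ are uniform order statistics, whose spacings have a Dirichlet density. Stirling's formula gives locally uniform convergence of their rescaled density, as in [12]. The claim follows because $G$ is a $C^1$ diffeomorphism near each $a_j$.

(b) The events $\{X_j>a_j+s\}$ and $\{X_j<a_j-s\}$ are binomial tail events. For any fixed $s_0$, we have $|G(a_j\pm s)-\gamma_j|\ge s/C$ when $s\le s_0$. Hoeffding's inequality then gives the bound $Ce^{-Ns^2/C}$.

For $s\ge s_0$, either event requires at least $N/C$ observations in a set of probability at most $Ce^{-s/C}$. If $s_0$ is large, its probability is at most $2^N(Ce^{-s/C})^{N/C}\le e^{-Ns/C'}$.

(c) We use the standard localization argument. Extend $\pi$ by zero, put $\theta_h=\theta+h/\sqrt N$, and fix $H>0$. By translation invariance of Lebesgue measure,
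$$NR_N(g)\ge\int_\Theta\frac1{2H}\int_{-H}^H\pi(\theta_h)\,N\,\mathbb E_{\theta_h}[g(z)-\phi(\theta_h)]^2\,dh\,d\theta .$$
Fix an interior $\theta$. Under $\theta_h$, the statistic $Y=\sqrt N(\log z-\theta a)$ equals $ha+\theta_h\sqrt N(X-a)$. Its density converges to that of $\mathcal N(ha,\theta^2\Sigma)$, locally uniformly in $(Y,h)$. Also, $\sqrt N[\phi(\theta_h)-\phi(\theta)]\to h\phi'(\theta)$ uniformly for $|h|\le H$.

For each value of $Y$, replace $\sqrt N[g-\phi(\theta)]$ by the number that minimizes the integral over $h$. Fatou's lemma in $(\theta,Y)$ gives
$$\liminf_NN\inf_gR_N(g)\ge\int_\Theta\pi(\theta)\phi'(\theta)^2b_H(\theta)\,d\theta .$$
Here $b_H(\theta)$ is the Bayes risk for estimating $h$, uniform on $[-H,H]$, from the sufficient statistic $w\cdot Y\sim\mathcal N(h,\theta^2\sigma^2)$. It tends to $\theta^2\sigma^2$ as $H\to\infty$, which proves (c). ∎

### A.2 Proof of Lemma 2

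(a) The map $x\mapsto e^{\theta x}$ sends $\{|x-a|\le N^{-1/2}\}$ onto a box $\mathcal B_\theta$ with volume of order $N^{-n/2}$. By Lemma 1(a), the conditional density of $z$ on this box is at least $1/(C\operatorname{vol}\mathcal B_\theta)$, uniformly in $\theta$.

Expansion in products of Legendre polynomials and the Cauchy–Schwarz inequality give
$$\sup_{\mathcal B_\theta}|P|^2\le\frac{(k+1)^{2n}}{\operatorname{vol}\mathcal B_\theta}\int_{\mathcal B_\theta}P^2,\qquad P\in\mathcal P_k .$$
Apply this to $P=g-\phi(\theta)$ and integrate over $\theta$, using that $\pi$ is bounded below.

(b) On the event $|X-a|\le N^{-1/2}\log^2N$, we have $\theta X\in\mathcal T_N$ and
$$\phi(w\cdot\theta X)=\phi(\theta)+N^{-1/2}Z_N+O(N^{-1}\log^4N).$$
The complementary event has probability at most $Ce^{-(\log N)^4/C}$. Since $|F_N(\theta X)|\le\|F_N\|e^{Ck_N(1+|X-a|)}$, Lemma 1(b) bounds the eighth moment of $F_N(\theta X)$ by $e^{O(\log^2N)}$. By Cauchy–Schwarz, this event contributes $o(N^{-1/2})$ to the $L^4$ norm. The last assertion follows from $\mathbb EZ_N^2\to V$ and Lemma 1(c). ∎

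### A.3 Proof of Lemma 3

Write $D=D_k$. In a fixed basis of $\Gamma$, the elements of $\Lambda_k$ have coordinates $O(k)$. Fixing all coordinates but one shows that an interval of length $s\ge1$ contains at most $Csk^{r-1}$ of them.

Let $d_1\le\dots\le d_{D-1}$ be the distances from $\lambda$ to the other elements. Then $i\le Ck^{r-1}\max(d_i,1)$, and therefore
$$\prod_i\max(d_i,1)\ge\frac{(D-1)!}{(Ck^{r-1})^{D-1}}\ge k^{D-1}e^{-Ck^r}.$$
At most $Ck^{r-1}$ distances are below one, and each is at least $e^{-Ck}$ by Assumption 3. This proves the product bound.

It follows that the Lagrange polynomials $\ell_\lambda(s)=\prod_{\mu\ne\lambda}(s-\mu)/(\lambda-\mu)$ are bounded by $e^{Ck^r}$ on the complex disc $|s|\le k$. For each $\lambda$, choose a multi-index $\alpha(\lambda)$ of degree at most $k$ with $\alpha(\lambda)\cdot a=\lambda$. Set
$$T_{k,i}(u)=\sum_{\lambda\in\Lambda_k}\frac{\ell_\lambda^{(i)}(0)}{i!}\,e^{\alpha(\lambda)\cdot u}.$$
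Cauchy's estimate gives the norm bound. For $j<D$, the identity $\sum_\lambda\lambda^j\ell_\lambda(s)=s^j$ shows that the $j$th derivative of $T_{k,i}(ta)$ at zero is $1$ if $j=i$ and $0$ otherwise. ∎

### A.4 Proof of Lemma 4

Put $k=\lfloor c\kappa_N\rfloor$, $l=\lfloor\delta k\rfloor$, $D=D_k$ and $M=D_l$. Since $M/D\to\delta^r\le1/4$, we may assume that $2M\le D$. Relabel the coordinates so that $a_1\ne0$.

*Step 1: the gradient at the origin.* The sums
$$E_j=\sum_{i<D}\frac{a_j^{i+1}}{i+1}\,T_{k,i}$$
satisfy $E_j(ta)\equiv(e^{a_jt}-1)/t\pmod{t^D}$, and in particular $E_j(0)=a_j$. Therefore $Q_j=(e^{u_j}-1)E_1-(e^{u_1}-1)E_j$ satisfies
$$Q_j(ta)\equiv0\pmod{t^D},\qquad\nabla Q_j(0)=a_1e_j-a_je_1.$$
Since $a\cdot\nabla T_{k,1}(0)=1$, the vector $d=b-(b\cdot a)\nabla T_{k,1}(0)$ is orthogonal to $a$. Thus
$$F=(b\cdot a)T_{k,1}+\sum_j\frac{d_j}{a_1}Q_j\in\mathcal E_{k+1}$$
satisfies
$$F(ta)\equiv(b\cdot a)t\pmod{t^D},\qquad\nabla F(0)=b,\qquad\|F\|\le e^{Ck^r}.$$

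*Step 2: transport along the line.* For $1\le i<M$, let $F_i=(a\cdot\nabla)^i(F-b\cdot u)$, which belongs to $\mathcal E_{k+1}$. Define
$$L_b=F+\sum_{i=1}^{M-1}(-1)^i\,T_{l,i}F_i\in\mathcal E_{k+l+1}.$$
The $i$th summand has norm at most $(Ck/l)^ie^{Ck^r}$, so $\|L_b\|\le e^{Ck^r}$.

On the line $u=ta$, the factors $T_{l,i}$ and $F_i$ vanish at $t=0$ to orders at least $i$ and $D-i$. Hence
$$L_b(ta)\equiv(b\cdot a)t\pmod{t^D}. \tag{A.1}$$

Put $\Psi(t)=(\nabla F)(ta)$, so that $(\nabla F_i)(ta)=\Psi^{(i)}(t)$. The terms $F_i\nabla T_{l,i}$ vanish on the line to order at least $D-i\ge M$. Taylor's formula for $\Psi(0)$, expanded about $t$, now gives
$$(\nabla L_b)(ta)\equiv\sum_{i<M}\frac{(-t)^i}{i!}\Psi^{(i)}(t)\equiv\Psi(0)=b\pmod{t^M}. \tag{A.2}$$

*Step 3: remainders.* Let $S\in\mathcal E_{3k}$, and let $P$ be the Taylor polynomial of $S(ta)$ consisting of the terms of degree less than $J$. Bounding the tail of each exponential series gives
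$$|S(ta)-P(t)|\le\|S\|\,e^{Ck}(Ck/J)^J,\qquad|t|\le\rho. \tag{A.3}$$
By (4) and $M\sim\delta^rD$, the last factor is $N^{-c^r/2+o(1)}$ for $J=D$ and $N^{-(c\delta)^r/2+o(1)}$ for $J=M$.

Apply (A.3) to (A.1) and to each component of (A.2). The second derivatives of $L_b$ in the region considered are at most $e^{Ck^r}=N^{o(1)}$. Taylor's formula in $\zeta$ proves (5). ∎

For later use, the choice $c=4$, $\delta=1/2$ gives sums $L_b$ of degree $O(\kappa_N)$ with
$$|L_b(ta+\zeta)-b\cdot(ta+\zeta)|\le N^{o(1)}(N^{-4}+|\zeta|^2). \tag{A.4}$$

### A.5 Proof of Theorem 1

*Lower bound.* Let $F\in\mathcal E_k$ and $D=D_k$. Set
$$\omega(s)=\prod_{\lambda\in\Lambda_k}(s-\lambda),\qquad\chi(t)=[(t-\theta_-)(\theta_+-t)]^D,\qquad\psi=\omega(-d/dt)\chi .$$
The operator $\omega(d/dt)$ annihilates $F(ta)$. Since $0\in\Lambda_k$, it maps $t$ to the constant $\omega'(0)$. Integration by parts produces no boundary terms, so
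$$\int_\Theta[t-F(ta)]\,\psi(t)\,dt=\omega'(0)\int_\Theta\chi(t)\,dt.$$

We have $\int_\Theta\chi\ge C^{-D}$, and Lemma 3 gives $|\omega'(0)|\ge k^{D-1}e^{-Ck^r}$. By Cauchy's estimate, $|\chi^{(i)}|\le C^DD^i$ on $\Theta$ for $i\le D$. Since $k\le D$, it follows that
$$|\psi|\le C^D\prod_\lambda(D+|\lambda|)\le(CD)^D.$$
Consequently,
$$\|t-F(ta)\|_{L^2(\Theta)}\ge e^{-Ck^r}(k/D)^D\ge e^{-B_k-Ck^r}.$$
Lemma 2(a) yields $R_{N,k}\ge e^{-2B_k-Ck^r}$. By (4), this is the lower bound in (i). For $r=1$ it reads $R_{N,k}\ge e^{-Ck}$, so rate-optimality requires $k\ge(\log N)/C$.

*Upper bound.* Let $r\ge2$. Apply Lemma 4 with $b=w$ and with some $c'<c/(1+\delta)$ in place of $c$. Then $L_w\in\mathcal E_{k_N}$. On $\mathcal T_N$ we have $|\zeta|\le N^{-1/2+o(1)}$, and hence
$$\Delta_N\le N^{-(c')^r/2+o(1)}+o(N^{-1/2}).$$
If $c>1$, choose $\delta$ small enough to allow $c'>1$. Lemma 2(b) then proves (ii). If $c\le1$, it gives $R_{N,k_N}\le N^{-(c')^r+o(1)}$. Letting $\delta\downarrow0$ and $c'\uparrow c$ completes the proof of (i).

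For $r=1$, approximate each $\log z_j$ by its Chebyshev series on a fixed compact subinterval of $(0,\infty)$ that contains the range of $z_j$ over the tube. Degree $O(\log N)$ gives error $O(1/N)$ and norm $e^{O(\log N)}$, so Lemma 2(b) applies. ∎

### A.6 Proof of Lemma 5

*Step 1: an algebraic curve in the tube.* Let $\beta=(\beta_1,\dots,\beta_r)$ be a basis of $\Gamma$. Then $a=A\beta$ for an integer $n\times r$ matrix $A$ of rank $r$. For $j<r$, choose $b_j\in\mathbb R^n$ with $A^\top b_j=e_j-(\beta_j/\beta_r)e_r$. Take $L_{b_j}$ as in (A.4), with radius $5\rho$, and set
$$P_j(\xi)=L_{b_j}(A\xi),\qquad\xi\in\mathbb C^r.$$

Use the coordinates $\xi=t\beta+(\eta,0)$, where $\eta\in\mathbb C^{r-1}$. Then $A\xi=ta+A(\eta,0)$ and $b_j\cdot A\xi=\eta_j$. By (A.4), the vector $P=(P_j)_{j<r}$ satisfies
$$|P-\eta|\le N^{-3/2}\qquad\text{for }|t|\le5\rho,\ |\eta|\le2/N.$$
Cauchy's estimate shows that $\eta\mapsto\eta-P$ is a contraction of $\{|\eta|\le1/N\}$ into its interior. Its fixed point $\eta(t)$ is the only zero of $P$ there. As a uniform limit of iterates starting at zero, $\eta(t)$ is holomorphic for $|t|<5\rho$ and real for real $t$.

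Let $F$ correspond to $g$, and put
$$\xi(t)=t\beta+(\eta(t),0),\qquad f(t)=F(A\xi(t)).$$
For $\theta\in\Theta$, we have $A\xi(\theta)=\theta x$ with $x$ real and $|x-a|\le C/N$. Lemma 2(a) gives the required $L^2$ bound. If $f$ is constant, this also bounds its modulus, so assume that it is not.

*Step 2: valency.* Fix $y\in\mathbb C$. The functions $P_1,\dots,P_{r-1}$ and $F(A\xi)-y$ are Laurent polynomials in $e^{\xi_1},\dots,e^{\xi_r}$. After multiplication by monomials, the first $r-1$ have degree $O(\kappa_N)$ and the last has degree $O(k)$.

Each root of $f(t)=y$ in $|t|<5\rho$ gives a common zero $e^{\xi(t)}$. This zero is isolated, because $\{P=0\}$ coincides locally with the curve $\xi(\cdot)$, the function $f$ is nonconstant, and the exponential map is locally biholomorphic. Since $\xi_r(t)=\beta_rt$, at most $C$ roots give the same point.

By Bézout's inequality, $r$ polynomials on $\mathbb C^r$ have at most as many isolated common zeros as the product of their degrees [4, Example 12.3.1]. Hence $f(t)=y$ has at most $M:=Ck\kappa_N^{r-1}$ distinct roots. They are all simple, except for countably many values of $y$.

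*Step 3: growth.* For $\theta\in\Theta$, let $J(\theta)$ be the mean of $\log^+|f|$ on the circle $|t-\theta|=4\rho$. Averaging Jensen's formula for $f-y$ over $|y|=1$ gives Cartan's identity [6, Ch. 1]:
$$J(\theta)=\log^+|f(\theta)|+\operatorname*{mean}_{|y|=1}\ \sum_{t:\,f(t)=y}\log^+\frac{4\rho}{|t-\theta|}.$$
Integrate over $\theta\in\Theta$. The first term contributes at most $C$, by the $L^2$ bound. Each root also contributes at most $C$, wherever it lies. Thus $J(\theta)\le CM$ for some $\theta\in\Theta$.

Since $\log^+|f|$ is subharmonic, the Poisson formula bounds it by $3J(\theta)$ on $|t-\theta|\le2\rho$. This disc contains $\{|t|\le\rho\}$. ∎

### A.7 Proof of Theorem 2

(i) Choose a compact interval $\Theta'$ that contains $\Theta$ in its interior and near which $\phi$ is analytic. Let $\mathsf C_i$ be the Chebyshev polynomials rescaled to $\Theta'$. Then $\phi=\sum_i\phi_i\mathsf C_i$ with $|\phi_i|\le Ce^{-i/C}$ [16, Theorem 8.1]. Truncation at some $I=O(\log N)$ leaves an error of at most $1/N$.

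Put $s=\lfloor\log N/(20\log\log N)\rfloor$ and $k=\lfloor4\kappa_N\rfloor$, so that $2s<D_k$. For $i<2s$, define
$$W_i=\sum_{j\le i}\mathsf C_i^{(j)}(0)\,T_{k,j}.$$
Since $|\mathsf C_i^{(j)}(0)|\le C^{2s}(2s)!$, we have $\|W_i\|\le N^{1/10+o(1)}$. By (A.3), $|W_i(ta)-\mathsf C_i(t)|\le N^{-7}$ on $\Theta'$.

Using the sums in (A.4), set
$$S_i=W_i-\sum_{j=1}^nL_{e_j-a_jw}\,\partial_jW_i .$$
This sum has degree $O(\kappa_N)$ and norm at most $N^{1/10+o(1)}$.

For $u\in\mathcal T_N$, let $\tau=w\cdot u\in\Theta'$ and $\nu=u-\tau a$. Then $|\nu|\le N^{-1/2+o(1)}$ and $L_{e_j-a_jw}(u)=\nu_j+O(N^{-1+o(1)})$. Taylor's formula gives, uniformly in $i<2s$,
$$\begin{aligned}S_i(u)&=W_i(u)-\nu\cdot\nabla W_i(u)+O(N^{-9/10+o(1)})\\&=W_i(\tau a)+O(N^{-9/10+o(1)})\\&=\mathsf C_i(\tau)+O(N^{-9/10+o(1)}).\end{aligned}$$

For $i\ge2s$, define $S_i=2S_sS_{i-s}-S_{i-2s}$. The $\mathsf C_i$ satisfy the same recursion and are bounded by one on $\Theta'$. Each further block of $s$ indices therefore multiplies the maximal error by at most seven, as long as that error is at most one. It also adds $O(\kappa_N)$ to the degree and multiplies the maximal norm by at most $N$.

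Only $O(\log\log N)$ blocks are needed to reach $I$. Thus $F_N=\sum_{i\le I}\phi_iS_i$ has degree $O(\kappa_N\log\log N)$, norm at most $N^{O(\log\log N)}$, and $\Delta_N\le N^{-9/10+o(1)}$. Lemma 2(b) proves efficiency at this degree. Larger degrees are efficient by monotonicity and Lemma 1(c).

(ii) For $\rho>\theta_+$, there is a $\vartheta\in(0,1)$ such that every $H$ holomorphic near $\{|t|\le2\rho\}$ satisfies
$$\sup_{|t|\le\rho}|H|\le C\,\|H\|_{L^2(\Theta)}^{\vartheta}\Big(\sup_{|t|\le2\rho}|H|\Big)^{1-\vartheta}. \tag{A.5}$$
Indeed, the primitive $\int_{\theta_-}^tH$ is bounded by $C\|H\|_{L^2(\Theta)}$ on $\Theta$. The two-constants theorem [14, Section 4.3], in the disc slit along $\Theta$, bounds the primitive on $|t|\le3\rho/2$ by the right side of (A.5). Cauchy's estimate then bounds $H$.

Let $t_*$ be a pole of $\phi$, and take $\rho>\max(|t_*|,\theta_+)$. Let $Q$ be the monic polynomial whose zeros are the poles of $\phi$ in $|t|\le2\rho$, with their multiplicities.

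Consider $g\in\mathcal P_k$. If $(k+1)^{2n}R_N(g)>1$, the claimed bound is immediate. Otherwise, take $f$ from Lemma 5 with radius $2\rho$, and put $H=Qf-Q\phi$. The value $H(t_*)=-(Q\phi)(t_*)$ is nonzero and does not depend on $g$ or $N$. By (A.5),
$$1\le C\big[(k+1)^{2n}R_N(g)\big]^{\vartheta/2}\exp(Ck\kappa_N^{r-1}).$$
This proves the risk bound. The degree bound follows because $\kappa_N^r\log\log N$ is a constant multiple of $\log N$.

(iii) Fix $\rho>\theta_+$. Lemma 5 gives functions $f_N$ that are bounded by $N^{o(1)}$ on $|t|\le2\rho$ and satisfy $\|f_N-\phi\|_{L^2(\Theta)}\le N^{-1/2+o(1)}$. By (A.5), $|f_{2N}-f_N|\le N^{-\vartheta/3}$ on $|t|\le\rho$. Hence $f_{2^j}$ converges uniformly on this disc, and its limit extends $\phi$ holomorphically. Since $\rho$ is arbitrary, $\phi$ extends to an entire function. ∎

### A.8 Proof of Theorem 3

We use a leave-one-out argument of the kind employed by Forster and Warmuth [3]. Let $g_N\in\mathcal P_{k_N}$ be the polynomial constructed in Appendix A.5 or A.7. By Lemmas 1 and 2(b), it has the asserted limit law. It remains to prove that $(\hat g-g_N)(z^{(0)})=o_{\mathbb P}(N^{-1/2})$.

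For $0\le i\le m$, put
$$\epsilon_i=\phi(\theta_i)-g_N(z^{(i)}),\qquad\bar\epsilon_i=\mathbb E[\epsilon_i\mid z^{(i)}],\qquad\tilde\epsilon_i=\epsilon_i-\bar\epsilon_i.$$
We know that $N\mathbb E\epsilon_0^2\to V$, while $\mathbb E\tilde\epsilon_0^2$ is the Bayes risk. Lemma 1(c) therefore gives $\mathbb E\bar\epsilon_0^2=o(1/N)$. Lemma 2(b) gives $\mathbb E\tilde\epsilon_0^4=O(N^{-2})$.

Since $z$ has a density and $m\ge p$, the training design has rank $p$ almost surely. Let $\Pi$ be the orthogonal projection of $\mathbb R^{m+1}$ onto $\{(g(z^{(i)}))_{i=0}^m:g\in\mathcal P_{k_N}\}$. The Sherman–Morrison formula gives
$$(1-\Pi_{00})\,(\hat g-g_N)(z^{(0)})=(\Pi\epsilon)_0-\Pi_{00}\epsilon_0. \tag{A.6}$$
By exchangeability, $\mathbb E\Pi_{00}=p/(m+1)\to0$.

Conditionally on all the $z^{(i)}$, the $\tilde\epsilon_i$ are independent and centered. Using exchangeability again, together with $0\le\Pi_{00}\le1$, we obtain
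$$\begin{aligned}\mathbb E(\Pi\epsilon)_0^2=\frac{\mathbb E[\epsilon^\top\Pi\epsilon]}{m+1}&\le\mathbb E\bar\epsilon_0^2+\mathbb E[\Pi_{00}\tilde\epsilon_0^2]\\&\le\mathbb E\bar\epsilon_0^2+\Big(\frac{p}{m+1}\,\mathbb E\tilde\epsilon_0^4\Big)^{1/2}=o(1/N).\end{aligned}$$
Both terms on the right of (A.6) are thus $o_{\mathbb P}(N^{-1/2})$, and $1-\Pi_{00}\to1$ in probability. ∎
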